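\documentclass[preprint,10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\RC}{\overline{\mathrm{CP}}}

\begin{document}

\begin{frontmatter}

\title{A short hardness proof for decision path pricing in classification trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the pricing problem in the Column Generation (CG) method of
Firat, Crognier, Gabor, Hurkens and Zhang for classification trees. Their theorem
states that the problem is strongly NP-hard when the depth is part of the input.
We prove it directly from Independent Set: each node of the path discards one
endpoint of an edge, so the rows that reach the leaf are independent. Each
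direction of the reduction takes one sentence, and the instances have $0/1$ data
and two splits per node. The proof also closes a gap, since the reduction in the
arXiv version of their paper maps some NO instances to YES instances.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A classification tree predicts the class of a data row by passing it through a
sequence of tests, from the root to a leaf. Firat et al.\ \cite{Firat} learn such
trees with an integer program that has one variable for each sequence of tests and
predicted class. They solve its linear relaxation by Column Generation (CG), whose
pricing step looks for a sequence of largest reduced cost. At fixed depth,
enumeration does this in polynomial time. The theorem of \cite{Firat} says that at
arbitrary depth a special case, the Decision Path Pricing problem (DPP), is
already strongly NP-hard.

The contribution of this note is a short proof of that theorem. The argument of
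\cite{Firat} starts from Exact Cover by 3-Sets, encodes a compatibility relation
in the feature values, and needs the selected tests and the surviving rows to
match. We let each test discard a single row. No compatibility relation or
counting argument is then needed, and the only outside fact is the
NP-completeness of Independent Set.

Section~\ref{sec:related} reviews earlier work and the origin of the ideas, and
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:complexity} gives
the proof and then treats some variants. Section~\ref{sec:conclusion} concludes.
The appendix shows where the earlier reduction fails.

\section{Related work}\label{sec:related}

\paragraph{Column Generation for decision trees}
The path formulation, the DPP problem and the statement of
Theorem~\ref{thm:main} are due to Firat et al.\ \cite{Firat}. Theirs is the only
earlier argument for DPP that we know of, and our comments on it refer to the arXiv
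version. We keep their use of the leftmost leaf and of two-valued features. Patel,
Desaulniers and Lodi \cite{Patel} improve the CG method. Among other changes, they
allow a split to be repeated along a path. Our proof covers both conventions.

\paragraph{Selecting sets with a large intersection}
The rows that reach a leaf form an intersection of sets, one for each node on the
path. Clifford and Popa \cite{CliffordPopa} study the problem of picking one set
from each of several collections so that the intersection is largest, and show by
a reduction from Max-Clique that it is hard to approximate. Angel, Bampis and
Gourv\`es \cite{Angel} study the complementary problem of making the union
smallest, which contains Hitting Set, and hence Vertex Cover, as a special case.
Theorem~\ref{thm:main} can be deduced from the hardness of either problem by
translating sets into splits. We use no intermediate problem, but our idea is the
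familiar one behind that special case: picking an endpoint of every edge gives a
vertex cover. What we add is its application to DPP.

The variant in Section~\ref{sec:full} adapts the standard reduction from Clique
that selects $\binom q2$ edges with few endpoints. That reduction is known, for
example, from the Balanced Complete Bipartite Subgraph problem \cite{Johnson}.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{Firat}. Each row $r\in R$ has a target $t_r\in T$
and a numerical value $v_f^r$ for each feature $f\in F$. The \emph{split}
$(f,v_f\le\mu)$ sends $r$ to the left if $v_f^r\le\mu$, and to the right otherwise.
Let $l$ be a leaf of the full binary tree $BT$ of depth $k$, and let $p_{BT}(l)$ be
the path from the root to $l$. Each of the $k$ internal nodes $j$ on this path has
a set $S_j$ of allowed splits.

\begin{definition}\label{def:path}
A \emph{decision path} $p$ to $l$ consists of a target $t\in T$ and one split from
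$S_j$ for each internal node $j$ of $p_{BT}(l)$, these $k$ splits being distinct.
\end{definition}

Write $DP_l$ for the set of decision paths to $l$. Let $R^l(p)$ be the set of rows
that the splits of $p$ send to $l$, and let $\CP(p)$ count those whose target is
$t$. If $p$ uses split $s(j)$ at node $j$, its reduced cost for dual values
$\alpha,\beta,\gamma$ is
\[
\RC(p)=\CP(p)-\alpha_l-\sum_j\gamma_{l,j,s(j)}-\sum_{r\in R^l(p)}\beta_r .
\]
In DPP all $\alpha$ and $\gamma$ values are $0$ and all $\beta$ values are $-1$, so
\begin{equation}\label{eq:cost}
\RC(p)=\CP(p)+|R^l(p)|,\qquad\text{which equals }2|R^l(p)|\text{ when }|T|=1 .
\end{equation}

\begin{quote}
{\sc Problem: Decision Path Pricing (DPP)}\\[1ex]
{\sc Instance:} Rows $R$ with their feature values and targets, a depth $k$, a leaf
$l$, the sets $S_j$ along $p_{BT}(l)$, and a bound $b$.\\[1ex]
{\sc Question:} Is $\RC(p)\ge b$ for some $p\in DP_l$?
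\end{quote}

The leaf is specified by its $k$ left or right turns, and the rest of $BT$ is not
written out. This convention is implicit in \cite{Firat}, whose reduction also has
polynomially large depth.

\section{Complexity of DPP}\label{sec:complexity}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
With the depth $k$ as part of the input, DPP is strongly NP-hard.
\end{theorem}

\begin{proof}
We reduce from the following NP-complete problem \cite{GareyJohnson}.

\medskip
\textit{Independent Set:} Given a graph $G=(V,E)$ with $E\ne\emptyset$ and a
positive integer $q\le|V|$, are there $q$ pairwise nonadjacent vertices?

\begin{itemize}
\item \textit{Rows and bound:} Take $R=V$, a single target, and $b=2q$.
\item \textit{Depth and leaf:} Take $k=|E|$, let $l$ be the leftmost leaf, and name
the internal nodes of $p_{BT}(l)$ by the edges of $G$.
\item \textit{Features and splits:} For each edge $e$ and each endpoint $u$ of $e$,
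create a new feature $f$ that is $1$ in row $u$ and $0$ elsewhere, and put
$(f,v_f\le0)$ in $S_e$. This split sends only row $u$ to the right.
\end{itemize}

No two nodes share a split. A decision path $p$ is therefore an arbitrary choice of
one endpoint of each edge, and $R^l(p)$ is the set of vertices never chosen.

The set $R^l(p)$ is independent, because it misses an endpoint of every edge.
Conversely, if $I$ is independent, every edge has an endpoint outside $I$, and
choosing these endpoints gives $R^l(p)\supseteq I$.

By \eqref{eq:cost}, some $p$ has $\RC(p)\ge 2q$ if and only if $G$ has an
independent set of size $q$. The construction takes polynomial time even with all
numbers written in unary, so the hardness is strong.
\end{proof}

\subsection{Variants covered by the same proof}

The instances above have $0/1$ data and two splits per node. Two is the least
possible for a hard case, since one split per node leaves only the target to be
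chosen. The proof also applies under the following changes.

\begin{itemize}
\item \textit{Repeated splits.} The sets $S_e$ are disjoint, so allowing
repetitions as in \cite{Patel} changes nothing.
\item \textit{Counting rows only.} The argument in \cite{Firat} treats the
objective as $|R^l(p)|$, without the term $\CP(p)$. For that objective, take $b=q$.
\item \textit{Several classes.} For each further target, add a row with that target
and with all features equal to $1$. These rows never reach $l$, so the largest
reduced cost is unchanged.
\end{itemize}

\subsection{The full information problem}\label{sec:full}

The definition of DPP lets $S_j$ depend on $j$. We record that the problem stays
hard without this freedom, although Theorem~\ref{thm:main} does not need this. In
the \emph{full information} case of \cite{Firat}, every $S_j$ equals
$S=\{(f,v_f\le v_f^r): f\in F,\ r\in R\}$.

\begin{proposition}\label{prop:full}
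DPP is strongly NP-hard in the full information case.
\end{proposition}

\begin{proof}
We reduce from Clique \cite{GareyJohnson}, which asks whether a simple graph
$G=(V,E)$ has $q$ pairwise adjacent vertices. We may assume $3\le q\le|V|$ and
$|E|\ge\binom q2$.
\begin{itemize}
\item \textit{Rows and features:} Take $R=V$, a single target, and $F=E$. Feature
$e$ is $1$ at the endpoints of $e$ and $0$ elsewhere.
\item \textit{Depth, leaf and bound:} Take $k=|E|+\binom q2$, the leftmost leaf
$l$, and $b=2(|V|-q)$.
\end{itemize}
Each edge gives two splits in $S$. The one with threshold $1$ sends no row to the
right, and the one with threshold $0$ sends just the two endpoints to the right.

Given a clique on $q$ vertices, use all splits with threshold $1$, together with
the splits with threshold $0$ of the clique's edges. Then $|V|-q$ rows reach $l$,
so $\RC(p)=b$. Conversely, the $k$ distinct splits of any decision path include at
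least $\binom q2$ with threshold $0$. If $\RC(p)\ge b$, their edges have at most
$q$ endpoints in total, so they form a clique on $q$ vertices. Again the
construction takes polynomial time with numbers in unary.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

Independent Set is the case of DPP in which every node chooses which of two rows to
discard. This proves the theorem of \cite{Firat} as stated, including for the small
node-dependent split sets that their heuristic uses.

Theorem~\ref{thm:main} uses node-dependent split sets but not distinctness, and
Proposition~\ref{prop:full} does the reverse. One of the two is needed unless
$\mathrm{P}=\mathrm{NP}$. Indeed, suppose that all nodes share one set $S'$ and
that splits may be repeated. Replace the splits at all left turns of a path by any
one of them, and do the same at the right turns. No row is lost from $R^l(p)$, so
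\eqref{eq:cost} does not decrease. It then suffices to examine at most
$|S'|^2|T|$ paths.

\appendix

\section{The reduction from Exact Cover by 3-Sets}

The reduction in the arXiv version of \cite{Firat} starts from a collection
$\mathcal C$ of triples in a set $X$ of size $3q$. Its rows are the triples. For
each $c\in\mathcal C$ there is a split, allowed at every node, that sends left
exactly the triples equal to $c$ or disjoint from $c$. The leaf is the leftmost one
at depth $q$, and $b=q$. The converse direction of that proof asserts that $q$ rows
reaching the leaf form an exact cover. However, the splits compare these rows with
the selected triples, and not with one another.

For a counterexample, take $q=3$, $X=\{1,\dots,9\}$ and
$\mathcal C=\mathcal A\cup\mathcal B$, where
\[
\mathcal A=\{\{1,2,3\},\{1,2,4\},\{1,3,4\}\},\qquad
\mathcal B=\{\{5,6,7\},\{5,6,8\},\{5,6,9\}\}.
\]
Every triple contains $1$ or $5$, so no three are pairwise disjoint and there is no
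exact cover. Yet the three splits of $\mathcal A$ send all three rows of
$\mathcal B$ to the leaf. The DPP instance is thus a YES instance, whether or not
the term $\CP(p)$ is counted.

\end{document}
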